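# Periodic turnpikes in convex minimum cost flow problems on stationary infinite networks, and chaos on hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many infinite-horizon planning problems are minimum cost flow problems on infinite networks. Duality theory can certify that a flow is optimal, but it does not say how that flow behaves in the long run. We determine this behavior for stationary data, finite capacities, and convex costs. Suppose consecutive periods are linked through $k$ nodes, and let $L=\operatorname{lcm}(1,\dots,k)$. For every discount factor in $(0,1)$, a feasible problem has an optimal flow that converges to an $L$-periodic flow. With strictly convex costs, it is the only optimal flow. Its values in periods $t$ and $t+L$ differ by $O(U/t)$, where $U$ is the range of the stocks and the constant depends on $k$ alone. Neither $L$ nor the order $1/t$ can be improved. With piecewise linear costs and arbitrary real data, some optimal flow becomes exactly periodic.

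Convergence of the stocks extends to systems of bounded, flow-conserving, convex elements with the gross substitutes property, and this class cannot be enlarged. Given any such element without that property and any discount factor in $(0,1)$, we use its copies and ordinary arcs to build a problem with chaotic optimal trajectories.

## 1 Introduction

We study optimal flows in networks that consist of infinitely many copies of a finite network, one for each period. Fleet repositioning, reservoir control, and single-commodity production planning have this form when their data are stationary or seasonal.

Research on infinite networks has concentrated on duality and algorithms. Simplex methods for linear costs appear in [17, 20]. Nourollahi and Ghate [15] proved that convex problems with bounded flows and summable costs have no duality gap, on networks and hypernetworks alike; see [9] for a later generalization. A planner also wants to know whether optimal operation settles into a regular pattern, and how soon. Results of this kind are called turnpike theorems. We first explain why the existing ones do not answer the question.

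Classical turnpike theorems for convex programs require a discount factor close to one, with a threshold that depends on the data [10, 18]. Others require smoothness, interiority, and a dominant diagonal [3]. See [22] for a recent survey. Some restriction is unavoidable, because optimal trajectories of stationary convex programs, and even of linear programs, can be chaotic [4, 12, 14]. Kehoe et al. [7] derived convergence to a steady state from strict gross substitutability in overlapping generations economies. Network flows also exhibit substitution [5], but only weakly: costs may be linear, capacities bind, and an optimal flow may cycle forever.

For networks, Orlin [16] solved the long-run average cost problem through a static flow problem. His result does not describe discounted optimal flows from a given initial state. With linear costs and integer data, a reduction to finitely many states gives an eventually periodic optimal flow. The resulting bound on the period grows with the capacities, and the reduction fails for real data.

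One might instead appeal to nonlinear Perron–Frobenius theory [8]. Akcoglu and Krengel [1] proved that bounded orbits of $\ell_1$-nonexpansive maps converge to periodic orbits. Scheutzow [19] showed that the periods divide $\operatorname{lcm}(1,\dots,k)$ for such maps of the nonnegative orthant of $\Re^k$ that fix the origin. However, the optimal policy of a network need not be $\ell_1$-nonexpansive or order-preserving (Example 3.4). The reason is that augmenting paths can move backward in time as well as forward.

### 1.1 Our contributions and paper organization

Section 2 formulates the problem and isolates the three hypotheses H1–H3 that we use: bounded convex costs, conservation of flow, and gross substitutes. It also fixes a least-norm rule for breaking ties among optimal solutions. Some rule is needed, since every feasible flow is optimal when all costs vanish.

Section 3 constructs prices for regularized finite-horizon problems and derives a comparison principle. Section 4 proves the main estimate (Theorem 4.4). Along the selected solution of a problem with horizon $T$ and fixed end stocks, the stocks at times $t$ and $t+L$ differ by $O(U/\min\{t,T-L-t\})$. The constant is large, but it is independent of the costs, the capacities, the discount factor, and the size of the network within a period. We know of no earlier estimate with this uniformity.

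The proof orders the *time periods* by the price of each stock. A pigeonhole argument on these $k$ orders then yields an approximate additivity property on every time scale. That argument is in the spirit of Scheutzow's [19], but it works with signed quantities and needs no monotone policy.

Section 5 deduces convergence to a periodic flow (Theorem 5.1 and Corollary 5.3). It also proves exact eventual periodicity for piecewise linear costs (Theorem 5.4). The periodic limit may depend on the initial stocks. Section 6 treats a convex shortest path problem.

Section 7 shows that networks and hypernetworks, which have the same duality theory in [15], behave very differently in the long run. Among bounded, flow-conserving, convex elements, those with gross substitutes are exactly the ones that can be added to networks without permitting chaos (Theorem 7.1). The form of this statement follows maximal domain theorems for market equilibrium, such as that of Gul and Stacchetti [6].

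## 2 Problem formulation

We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. A function $f:\Re^r\to\Re$ is *submodular* if $f(z\wedge z')+f(z\vee z')\le f(z)+f(z')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. We use three standard facts [21].

- A convex function of the difference of two coordinates is submodular.
- Sums, and finite-valued infima over some of the coordinates, preserve submodularity.
- A function is submodular if and only if it is submodular in each pair of coordinates.

The *stage network* $(\mathcal N,\mathcal A)$ is a finite directed network with $k\ge2$ input nodes and $k$ output nodes, all distinct. Node $v$ has a supply $b_v$, with $\sum_v b_v=0$. Arc $a$ has a compact flow interval $[l_a,u_a]$ and a continuous convex cost $c_a$ on that interval. Flows may be negative, and costs need not be monotone.

The infinite network has one copy of the stage for each $t=0,1,\dots$. The $i$th output of copy $t$ is identified with the $i$th input of copy $t+1$. The *stock* $m_i(t)$ is the net flow that enters copy $t$ through its $i$th input. Let $\operatorname{div}_v x$ denote outflow minus inflow at $v$, and define the stage cost

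$$
F(m,m')\triangleq\min\left\{\sum_{a\in\mathcal A}c_a(x_a)\ \middle|\ l\le x\le u,\ \ \operatorname{div}_v x-b_v=
\begin{cases}m_i& v\text{ is input }i\\-m_i'& v\text{ is output }i\\0&\text{otherwise}\end{cases}\right\}. \tag{1}
$$

The value is $+\infty$ if there is no such flow. We assume that $F$ is finite somewhere. For a discount factor $0<\lambda<1$, the problem is

$$
(P)\qquad \min\ \sum_{t\ge0}\lambda^tF(m(t),m(t+1)),\qquad m(0)\text{ given}.
$$

Seasonal data are covered by letting one stage comprise a full cycle of seasons. Production and disposal are covered by one extra stock that represents the outside world.

The dual function of a stage is

$$
g(q,q')\triangleq\max_{m,m'}\ \{q\cdot m-q'\cdot m'-F(m,m')\}.
$$

Our results on stocks use only the following hypotheses.

**H1.** $F$ is convex and lower semicontinuous, its domain is nonempty and compact, and $F$ is bounded on its domain.

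**H2.** $\mathbf 1\cdot m=\mathbf 1\cdot m'$ on the domain of $F$.

**H3.** $g$ is submodular on $\Re^{2k}$.

Hypothesis H3 is the gross substitutes property. In the language of [13], it makes $F$ an M-convex function of $(m,-m')$. The next lemma is well known [13].

**Lemma 2.1.** *The stage cost (1) satisfies H1–H3.*

*Proof.* H1 follows from convexity and compactness. H2 follows by summing the balance equations. For H3, dualize the balance equations at the nodes that are neither inputs nor outputs. Flows range over a compact convex set, so the minimax theorem gives

$$
g(q,q')=\inf_y\Big\{\sum_{a=(v,w)}c_a^*(y_v-y_w)-b\cdot y\Big\}. \tag{2}
$$

Here $c_a^*$ is the convex conjugate of $c_a$, and $y\in\Re^{\mathcal N}$ equals $q$ on the inputs and $q'$ on the outputs. Each term is submodular in $y$, and hence so is $g$. □

A *trajectory* is a finite or infinite sequence of stocks whose stage costs are finite. For any $\lambda>0$ and a trajectory $m(0),\dots,m(T)$, put

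$$
C(m)\triangleq\sum_{t<T}\lambda^tF(m(t),m(t+1)),\qquad
Q(m)\triangleq\sum_{t<T}\lambda^t\big(\|m(t)\|^2+\|m(t+1)\|^2\big).
$$

**Definition 2.2** (Canonical trajectories)**.** A finite trajectory is *canonical* if it minimizes $C$ among trajectories with the same length and end stocks, and minimizes $Q$ among those minimizers. An infinite trajectory is canonical if all its finite initial segments are.

For a given length and feasible end stocks, there is exactly one canonical trajectory. Every segment of a canonical trajectory is canonical after a shift of time, since otherwise the segment could be replaced by a better one.

If $F$ is strictly convex, as it is when all arc costs are, then $Q$ plays no role. The canonical trajectories are then those that cannot be improved in finitely many periods. They include all solutions of $(P)$ and, for $\lambda=1$, all overtaking optimal trajectories.

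**Lemma 2.3.** *Suppose H1 holds, $0<\lambda<1$, and $(P)$ is feasible. Then $(P)$ has a canonical optimal trajectory.*

*Proof.* The feasible set is compact in the product topology, and the infinite sums $C$ and $Q$ are lower semicontinuous on it. Minimize $C$, and then minimize $Q$ among the minimizers. No finite segment of the result can be improved in either sense. □

## 3 Prices and a comparison principle

Throughout Sections 3 and 4, we assume H1–H3 and fix any $\lambda>0$. Since we impose no constraint qualification, exact prices need not exist. We work with approximations instead.

Call $h:\Re^{2k}\to\Re$ a *smooth dual* if it is continuously differentiable and submodular, and $h(z+s\mathbf 1)=h(z)$ for all real $s$. A sequence $m(0),\dots,m(T)$ is *supported* by $h$ if there are prices $p(t)\in\Re^k$ such that

$$
(m(t),-m(t+1))=\nabla h\big(p(t),\lambda p(t+1)\big),\qquad 0\le t<T. \tag{3}
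$$

Because $\mathbf 1\cdot\nabla h=0$, the total stock of a supported sequence is constant.

**Lemma 3.1.** *Any finitely many finite canonical trajectories can be approximated arbitrarily well by sequences that are supported by one common smooth dual.*

*Proof.* Let $m$ be canonical, and put $F_\varepsilon(m,m')\triangleq F(m,m')+\varepsilon(\|m\|^2+\|m'\|^2)$. Let $m^\varepsilon$ be the unique minimizer of $C+\varepsilon Q$ with the same end stocks as $m$. Then

$$
Q(m^\varepsilon)\le Q(m),\qquad C(m^\varepsilon)\le C(m)+\varepsilon Q(m).
$$

Hence $m^\varepsilon\to m$ as $\varepsilon\downarrow0$.

Fix $\varepsilon$, and write $G(w)\triangleq F_\varepsilon(m,m')$ for $w=(m,-m')$. Its conjugate is the Moreau envelope

$$
G^*(z)=\min_\zeta\big\{g(\zeta)+\|z-\zeta\|^2/(4\varepsilon)\big\},
$$

which is a smooth dual by H2 and H3. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\|\Pi z\|^2=\frac1{2k}\sum_{v<v'}(z_v-z_{v'})^2$, the function

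$$
h(z)\triangleq G^*(z)+\tfrac\sigma2\|\Pi z\|^2
$$

is also a smooth dual for each $\sigma>0$. It does not depend on $m$. It therefore suffices to find sequences supported by $h$ that tend to $m^\varepsilon$ as $\sigma\downarrow0$.

Put $w_t\triangleq(m^\varepsilon(t),-m^\varepsilon(t+1))$ and $z_t\triangleq(p(t),\lambda p(t+1))$. By Fenchel's inequality,

$$
\Psi(p)\triangleq\sum_{t<T}\lambda^t\big(h(z_t)-z_t\cdot w_t\big)\ \ge\ -\sum_{t<T}\lambda^tG(w_t)+\frac\sigma2\sum_{t<T}\lambda^t\|\Pi z_t\|^2. \tag{4}
$$

The function $\Psi$ depends only on the vectors $\Pi z_t$, so (4) shows that it has a minimizer. Since $\Psi(0)$ does not depend on $\sigma$, (4) also gives $\sigma\Pi z_t\to0$ at the minimizers as $\sigma\downarrow0$.

The linear part of $\Psi$ telescopes:

$$
\sum_{t<T}\lambda^tz_t\cdot w_t=p(0)\cdot m^\varepsilon(0)-\lambda^Tp(T)\cdot m^\varepsilon(T). \tag{5}
$$

The first-order conditions thus say that $\tilde w_t\triangleq\nabla h(z_t)$ has the form $(\tilde m(t),-\tilde m(t+1))$, where $\tilde m$ has the same end stocks as $m^\varepsilon$. So $\tilde m$ is supported by $h$.

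Finally, let $\hat w_t\triangleq\nabla G^*(z_t)=\tilde w_t-\sigma\Pi z_t$. Then $z_t\in\partial G(\hat w_t)$, and therefore

$$
G(w_t)\ge G(\hat w_t)+z_t\cdot(w_t-\tilde w_t)+\sigma\|\Pi z_t\|^2.
$$

Multiply by $\lambda^t$ and sum. The middle terms cancel by (5) and its analogue for $\tilde m$, which leaves $\sum_t\lambda^tG(\hat w_t)\le\sum_t\lambda^tG(w_t)$. The vectors $\hat w_t$ lie in the compact domain of $G$. Every limit point of $\tilde m$ as $\sigma\downarrow0$ is therefore an optimal trajectory for $F_\varepsilon$, and so equals $m^\varepsilon$. □

The next lemma is a form of the maximum principle.

**Lemma 3.2** (Comparison)**.** *Let $h$ be a smooth dual and let $Z\subset\Re^{2k}$ be finite and nonempty. For each coordinate $v$, choose $z^{[v]}\in Z$ with the smallest $v$th coordinate, breaking ties arbitrarily. Then $\sum_v\partial_vh(z^{[v]})\le0$.*

*Proof.* Let $\underline z$ be the componentwise minimum of $Z$. Then $\underline z\le z^{[v]}$, with equality in coordinate $v$. Submodularity gives $\partial_vh(z^{[v]})\le\partial_vh(\underline z)$. The right-hand sides sum to zero. □

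**Proposition 3.3** (Stability)**.** *Let $m$ and $\tilde m$ be canonical trajectories on $\{0,\dots,T\}$, and let $\Delta\triangleq m-\tilde m$. Then*

$$
\|\Delta(t)\|_\infty\le\|\Delta(0)\|_1+\|\Delta(T)\|_1,\qquad 0\le t\le T.
$$

*Proof.* By Lemma 3.1, it suffices to treat two sequences supported by the same $h$, with prices $p$ and $\tilde p$. Fix $i_0$ and $t_0$. Adding $c\lambda^{-t}\mathbf 1$ to $p(t)$ preserves (3), so we may assume that $p_{i_0}(t_0)=\tilde p_{i_0}(t_0)$.

Choose any sets $A_t$ with

$$
\{i\mid p_i(t)<\tilde p_i(t)\}\subseteq A_t\subseteq\{i\mid p_i(t)\le\tilde p_i(t)\}.
$$

By Lemma 3.2, $\sum_{i\in A_t}m_i(t)+\sum_{i\notin A_t}\tilde m_i(t)$ is nondecreasing in $t$. The total of $\tilde m$ is constant, so $\sum_{i\in A_t}\Delta_i(t)$ is nondecreasing too. Its value at $t_0$ thus lies in $[-\|\Delta(0)\|_1,\|\Delta(T)\|_1]$. This holds whether or not we put $i_0$ in $A_{t_0}$, and the two values differ by $\Delta_{i_0}(t_0)$. □

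**Example 3.4.** Stability does not come from a nonexpansive or monotone policy. Take $k=4$. Inputs 1 and 2 feed one arc of capacity one, which leads to output 4. Input 3 leads to output 1, and input 4 leads to output 4. A node with unit supply can ship to output 2 for free, or to output 4 at unit cost. Output 4 has a unit demand. All other arcs are free and have ample bounds.

Feasibility in the next period requires $m_1'+m_2'\le1$. For $0\le m_3\le1$, the optimal policy is therefore

$$
m'=(m_3,\ 1-m_3,\ 0,\ \mathbf 1\cdot m-1).
$$

Raising $m_3$ by $\varepsilon$ changes $m'$ by $\varepsilon(1,-1,0,1)$.

## 4 A turnpike estimate for finite planning horizons

Let $L\triangleq\operatorname{lcm}(1,\dots,k)$, $N\triangleq L^2$, and $B\triangleq\{0,\dots,N\}$. In the next three lemmas, $m(0),\dots,m(T)$ is a supported sequence with total stock $M$.

Given total orders $\prec_1,\dots,\prec_k$ on the times $\{0,\dots,T\}$, write $\min_iI$ for the $\prec_i$-least member of a nonempty set $I$ of times. Define

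$$
D(I)\triangleq M-\sum_{i=1}^km_i(\min\nolimits_iI),\qquad
\operatorname{osc}(I)\triangleq\max_{s,t\in I}\|m(s)-m(t)\|_\infty.
$$

Since $M=\sum_im_i(s)$ for any $s\in I$, we have

$$
D(\{s\})=0,\qquad |D(I)|\le k\operatorname{osc}(I). \tag{6}
$$

We use $D(\{s,t\})$ as a signed substitute for the distance between $m(s)$ and $m(t)$. The first lemma shows that it can be made to detect any one prescribed difference.

**Lemma 4.1.** *For each $t_0\le T-L$, the orders can be chosen so that*

$$
D(I+1)\le D(I)\quad\text{for all nonempty }I\subseteq\{0,\dots,T-1\}, \tag{7}
$$

$$
|D(\{t_0,t_0+L\})|\ge\tfrac12\|m(t_0+L)-m(t_0)\|_\infty. \tag{8}
$$

*Proof.* For a real number $\gamma$, put $\theta_t\triangleq-\gamma\sum_{j=1}^t\lambda^{-j}$ and $\pi(t)\triangleq p(t)+\theta_t\mathbf 1$. Then $\lambda\theta_{t+1}+\gamma=\theta_t$, so (3) becomes

$$
(m(t),-m(t+1))=\nabla h\big(\pi(t),\lambda\pi(t+1)+\gamma\mathbf 1\big).
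$$

Let $\prec_i$ arrange the times by increasing $\pi_i(t)$, with ties broken arbitrarily. Apply Lemma 3.2 to the points $(\pi(t),\lambda\pi(t+1)+\gamma\mathbf 1)$ with $t\in I$. This gives

$$
\sum_im_i(\min\nolimits_iI)-\sum_im_i(\min\nolimits_i(I+1))\le0,
$$

which is (7). It holds for every $\gamma$ and every way of breaking ties.

Let coordinate $i_0$ attain the norm in (8). Choose $\gamma$ so that $\pi_{i_0}(t_0)=\pi_{i_0}(t_0+L)$. Reversing this tie in $\prec_{i_0}$ changes $D(\{t_0,t_0+L\})$ by $\pm(m_{i_0}(t_0+L)-m_{i_0}(t_0))$. One of the two choices therefore satisfies (8). □

A subset of an ordered set is an *upper set* if each of its members comes after every nonmember. Call $W\subseteq B$ *oscillating* if its indicator function is not monotone along $0,L,2L,\dots,N$.

**Lemma 4.2.** *Let $W$ be oscillating, and let $s\ge0$ and $\tau\ge1$ be integers with $s+2N\tau\le T$. There is a $j\in\{0,\dots,k\}$ such that $s+j\tau+\tau W$ is not an upper set of $s+j\tau+\tau B$ in any of the $k$ orders.*

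*Proof.* Suppose not. Then two of the $k+1$ placements, say $j$ and $j+e$ with $1\le e\le k$, are upper sets in the same order $\prec$. Since $e$ divides $L$, the indicator of $W$ both rises and falls along the multiples of $e$. So there are $a,b\in\{0,\dots,N-e\}$ with

$$
a\notin W,\qquad a+e\in W,\qquad b\in W,\qquad b+e\notin W.
$$

Consider the times $t_a\triangleq s+(j+e+a)\tau$ and $t_b\triangleq s+(j+e+b)\tau$. In placement $j$, they occupy positions $a+e$ and $b+e$, so $t_b\prec t_a$. In placement $j+e$, they occupy positions $a$ and $b$, so $t_a\prec t_b$. This is a contradiction. □

We now show that $D$ is additive along steps of length $L\tau$, up to an error that telescopes in time.

**Lemma 4.3.** *Suppose (7) holds, and let $s$ and $\tau$ be as in Lemma 4.2. Then*

$$
\Big|\sum_{r=0}^{L-1}D(\{s+rL\tau,\ s+(r+1)L\tau\})-D(\{s,\ s+N\tau\})\Big|\le L\,2^{N+1}\Lambda, \tag{9}
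$$

*where*

$$
\Lambda\triangleq\sum_{\emptyset\ne J\subseteq B}\big[D(s+\tau J)-D(s+N\tau+\tau J)\big].
$$

*Proof.* Put $H\triangleq M-D$. By Möbius inversion, for each starting time $s'\le T-N\tau$ there are unique real numbers $\nu_{s'}(W)$, indexed by the nonempty sets $W\subseteq B$, such that

$$
H(s'+\tau I)=\sum_{W\supseteq I}\nu_{s'}(W)\qquad\text{for all nonempty }I\subseteq B. \tag{10}
$$

They are given by

$$
\nu_{s'}(W)=\sum_{W\subseteq J\subseteq B}(-1)^{|J\setminus W|}H(s'+\tau J). \tag{11}
$$

We claim that $\nu_{s'}(W)=0$ unless $s'+\tau W$ is an upper set of $s'+\tau B$ in one of the orders. To see this, list $s'+\tau B$ as $t^0\prec_i\dots\prec_it^N$. Give the whole set the weight $m_i(t^0)$. For $n\ge1$, give $\{t^n,\dots,t^N\}$ the weight $m_i(t^n)-m_i(t^{n-1})$. The weights of the sets that contain $s'+\tau I$ add up to $m_i(\min_i(s'+\tau I))$. Summing over $i$ produces a solution of (10), and uniqueness proves the claim.

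Let $W$ be oscillating. By Lemma 4.2, $\nu_{s+j\tau}(W)=0$ for some $j\le k\le N$. By (11) and (7),

$$
|\nu_s(W)|=|\nu_s(W)-\nu_{s+j\tau}(W)|\le\Lambda. \tag{12}
$$

Next, (6) and (10) give

$$
D(\{s+a\tau,s+b\tau\})=\sum_{W\ni a,\ W\not\ni b}\nu_s(W).
$$

The expression inside the absolute value in (9) is therefore $\sum_Wc(W)\nu_s(W)$. Here $c(W)$ is the number of falls of the indicator of $W$ along $0,L,\dots,N$, reduced by one if $0\in W$ and $N\notin W$. We have $0\le c(W)\le L$, and $c(W)=0$ unless $W$ is oscillating. There are at most $2^{N+1}$ sets $W$, so (12) gives (9). □

We can now prove the main estimate.

**Theorem 4.4** (Uniform turnpike estimate)**.** *Suppose H1–H3 hold and $\lambda>0$. Let $m(0),\dots,m(T)$ be canonical, and let $U\triangleq\max_{s,t}\|m(s)-m(t)\|_\infty$. Then, for $0<t<T-L$,*

$$
\|m(t+L)-m(t)\|_\infty\le\frac{\Theta_k\,U}{\min\{t,\ T-L-t\}},\qquad \Theta_k\triangleq700\,k^2L^4\,4^{L^2}.
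$$

*Proof.* Both sides are continuous in $m$, so by Lemma 3.1 it suffices to treat a supported sequence. For $0\le t\le T-L$, put

$$
\delta(t)\triangleq\|m(t+L)-m(t)\|_\infty,\qquad \rho(t)\triangleq\min\{t,T-L-t\}.
$$

Let $t_0$ maximize $\rho(t)\delta(t)$, and write $\rho\triangleq\rho(t_0)$ and $\delta\triangleq\delta(t_0)$. We must show that $\rho\delta\le\Theta_kU$, and we may assume that $\rho\delta>0$. Maximality gives

$$
\delta(s)\le2\delta\qquad\text{whenever }|s-t_0|\le\rho/2. \tag{13}
$$

Let $A\triangleq2kL\,4^{N+1}$ and $R\triangleq6AL$. If $\rho<2(R+1)L$, the claim follows from $\delta\le U$. Otherwise, let $n\ge1$ be the largest integer with $2(R+1)L^n\le\rho$.

Choose the orders of Lemma 4.1, and put $d(s)\triangleq D(\{s,s+L\})$. Then $d$ is nonincreasing and $|d(t_0)|\ge\delta/2$. Set $\alpha\triangleq t_0-RL^n$ if $d(t_0)>0$, and $\alpha\triangleq t_0$ otherwise. Set $\beta\triangleq\alpha+RL^n$. On $[\alpha,\beta]$, the function $d$ has a constant sign and absolute value at least $\delta/2$. All times used below lie in $[\alpha,\beta+L^n]$, where (13) applies.

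For $1\le j\le n$, traverse $[\alpha,\beta]$ in steps of length $L^j$, and put

$$
\Sigma_j\triangleq\sum_{r=0}^{RL^{n-j}-1}D(\{\alpha+rL^j,\ \alpha+(r+1)L^j\}).
$$

By the choice of $\alpha$ and by (6),

$$
|\Sigma_1|\ge RL^{n-1}\delta/2=3AL^n\delta,\qquad|\Sigma_n|\le RkU. \tag{14}
$$

For $1\le j<n$, apply Lemma 4.3 with $\tau=L^{j-1}$ and $s=\alpha,\ \alpha+L^{j+1},\dots,\beta-L^{j+1}$. Since $N\tau=L^{j+1}$, the errors telescope. With (6), this yields

$$
|\Sigma_j-\Sigma_{j+1}|\le L\,2^{N+1}\sum_{\emptyset\neq J\subseteq B}\big[D(\alpha+\tau J)-D(\beta+\tau J)\big]\le A\,\omega_j, \tag{15}
$$

where $\omega_j\triangleq\max\{\operatorname{osc}(\alpha+\tau B),\operatorname{osc}(\beta+\tau B)\}$.

We have $\omega_1\le U$. For $j\ge2$, the step $\tau$ is a multiple of $L$. Any two times in $\alpha+\tau B$, or in $\beta+\tau B$, are then joined by at most $L^j$ steps of length $L$. So (13) gives $\omega_j\le2\delta L^j$. Since $\sum_{j<n}L^j\le L^n$, combining (14) and (15) gives

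$$
3AL^n\delta\le RkU+AU+2AL^n\delta.
$$

Hence $L^n\delta\le(6kL+1)U\le7kLU$. By the choice of $n$, we have $\rho<2(R+1)L^{n+1}$. Also $R+1\le50kL^24^N$. It follows that $\rho\delta\le14(R+1)kL^2U\le\Theta_kU$. □

The end stocks in Theorem 4.4 are arbitrary. With strictly convex costs, the estimate therefore also applies to a nonstationary problem, on any stretch of periods over which its data stay constant.

## 5 Convergence to a periodic flow

**Theorem 5.1** (Periodic turnpike)**.** *Suppose H1–H3 hold and $\lambda>0$. Let $m$ be an infinite canonical trajectory, and let $U\triangleq\sup_{s,t}\|m(s)-m(t)\|_\infty$. Then*

$$
\|m(t+L)-m(t)\|_\infty\le\Theta_kU/t\qquad\text{for all }t\ge1. \tag{16}
$$

*Moreover, there is a canonical trajectory $\bar m$ with $\bar m(t+L)=\bar m(t)$ for all $t$ and $m(t)-\bar m(t)\to0$.*

*Proof.* H1 gives $U<\infty$, and (16) follows from Theorem 4.4 by taking $T$ large.

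Choose multiples $n_1<n_2<\cdots$ of $L$ such that $m(n_j+t)$ converges for $t=0,\dots,L-1$. By (16), it converges for every $t\ge0$, and the limit $\bar m$ is $L$-periodic. It is a trajectory because the domain of $F$ is closed.

Fix $T$. By Proposition 3.3, the segments $(m(n_j+t))_{t\le T}$ converge to the canonical trajectory from $\bar m(0)$ to $\bar m(T)$. Hence $\bar m$ is canonical. Applying Proposition 3.3 once more, for $n_j\le t\le n_{j+1}$ we get

$$
\|m(t)-\bar m(t)\|_\infty\le\|m(n_j)-\bar m(0)\|_1+\|m(n_{j+1})-\bar m(0)\|_1.
$$

The right-hand side tends to zero. □

For the rest of this section, $F$ comes from a stage network. To pass from stocks to arc flows, let $X(m,m')$ be the minimizer in (1) of least Euclidean norm. The next lemma is a version of the ripple theorem of Granot and Veinott [5].

**Lemma 5.2.** *On the domain of $F$,*

$$
\|X(m,m')-X(\tilde m,\tilde m')\|_\infty\le\tfrac12\big(\|m-\tilde m\|_1+\|m'-\tilde m'\|_1\big).
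$$

*Proof.* Call the two flows $x$ and $\tilde x$. Decompose $x-\tilde x$ into path and cycle flows that agree with it in sign. Suppose a nonzero cycle flow $d$ occurs. Then $x-d/2$ and $\tilde x+d/2$ are feasible for the respective problems. On each arc of the cycle, the two new values lie strictly between the old ones and have the same sum. By convexity, the total cost does not increase, so both new flows are optimal. But the sum of their squared norms is smaller, which is a contradiction. Only paths occur, and their total value is the right-hand side of the inequality. □

Lemma 2.3, Theorem 5.1, and Lemma 5.2 give the following, with $x(t)\triangleq X(m(t),m(t+1))$ and $\bar x(t)\triangleq X(\bar m(t),\bar m(t+1))$.

**Corollary 5.3.** *Suppose $0<\lambda<1$ and the network problem $(P)$ is feasible. Then it has an optimal flow $x$ with $x(t)-\bar x(t)\to0$ for an $L$-periodic flow $\bar x$. Moreover, $\|x(t+L)-x(t)\|_\infty\le k\Theta_kU/t$ for $t\ge1$, where $U$ is the range of its stocks. If the arc costs are strictly convex, $x$ is the only optimal flow.*

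For piecewise linear costs, the limit can be reached in finite time. No integrality is needed.

**Theorem 5.4** (Eventual periodicity)**.** *Suppose $0<\lambda<1$, the network problem $(P)$ is feasible, and each arc cost is piecewise linear with finitely many pieces. Then some optimal flow satisfies $x(t+L)=x(t)$ for all sufficiently large $t$.*

*Proof.* Take $x$ and $\bar x$ from Corollary 5.3. Since $\bar x$ has finitely many values, there is an $\eta>0$ with the following property. Whenever $\bar x_a(t)$ can move in a given direction, it can move by $\eta$, and $c_a$ is affine along that move. Choose $t_0$ such that $\|m(t_0)-\bar m(t_0)\|_1\le\eta$ and $\|x(t)-\bar x(t)\|_\infty\le\eta$ for all $t\ge t_0$.

Consider $d\triangleq x-\bar x$ on the copies $t\ge t_0$. Delete the arcs where $d=0$, and reverse those where $d<0$. Then $d$ is a nonnegative flow. Its sources and sinks are inputs of copy $t_0$, and its total supply is at most $\eta$. Any nonnegative flow in this network with the same supplies and with entries at most $\eta$ is a feasible replacement for $d$. Its cost relative to $\bar x$ is linear, with absolutely summable coefficients.

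We first decompose $d$. Enumerate the finite simple directed cycles and source-to-sink paths. For each in turn, subtract the largest multiple that the remaining arc flows, supplies, and demands allow. The limiting remainder contains no cycle, and no path from a remaining source to a remaining sink. Its restriction to the copies $t_0,\dots,T$ thus decomposes into paths that each have an end at an output of copy $T$. Its entries there are at most $2\|d(T)\|_1$, which tends to zero. So the remainder vanishes, and $d$ is a countable sum of finite cycle and path flows.

Each cycle has nonnegative cost, because $\bar x$ is optimal on every finite stretch with fixed end stocks. Delete the cycles. For each source and sink joined by positive flow, one of the paths between them costs no more than their flow-weighted average. Send all the flow between that pair along this path.

The resulting flow has finite support, has entries at most $\eta$, and costs no more than $d$. Substituting it for $d$ gives an optimal flow that eventually equals $\bar x$. □

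**Example 5.5** (Sharpness)**.** For $j\le k$, let the stage permute the first $j$ stocks cyclically and pass the others on unchanged. This produces a trajectory of least period $j$. Any lag that could replace $L$ in Theorem 5.1 must therefore be a multiple of $L$.

Next, let stock 1 be nonnegative with a unit holding cost, and let a free arc of capacity $1/n$ move it to stock 2. All other stocks pass on for free. Starting from $m_1(0)=1$, the optimal trajectory has $m_1(t)=\max\{1-t/n,0\}$. For $n\ge2L$, we get $U=1$ and $\|m(t+L)-m(t)\|_\infty=L/n$ at $t=\lfloor n/2\rfloor$. So the order $1/t$ in the uniform bound (16) is best possible. The example also shows that the distance to the limit $\bar m$ admits no uniform rate.

## 6 Application to an infinite-horizon shortest path problem

We consider the stationary counterpart of the convex shortest path problem in [15]. A divisible population is spread over the $k\ge2$ nodes of a finite directed graph, with initial amounts $\beta_i$. In each period, every unit traverses one arc, and loops are allowed. Arc $(i,j)$ has a finite capacity $u_{ij}$ and a continuous convex cost $f_{ij}$. The problem is

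$$
\begin{aligned}
\min\quad&\sum_{t\ge0}\lambda^t\sum_{(i,j)}f_{ij}(x_{ij}(t))\\
\text{subject to}\quad&\sum_jx_{ij}(0)=\beta_i,\qquad\sum_jx_{ij}(t+1)=\sum_jx_{ji}(t),\qquad0\le x_{ij}(t)\le u_{ij}.
\end{aligned}
$$

Its stage network joins input $i$ to output $j$ for each arc $(i,j)$. So Corollary 5.3 and Theorem 5.4 apply directly.

**Corollary 6.1.** *Suppose this problem is feasible and $0<\lambda<1$. If the costs are strictly convex, the optimal flow converges to a flow whose period divides $\operatorname{lcm}(1,\dots,k)$. If the costs are piecewise linear, some optimal flow is eventually periodic with such a period.*

With linear costs and slack capacities, this is an elementary fact of dynamic programming: each unit follows a stationary policy into a cycle of length at most $k$. Congestion costs and binding capacities couple the units, so that argument fails. Corollary 6.1 shows that the same bound on the period survives.

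## 7 Extension to infinite hypernetworks

### 7.1 Problem formulation

An *element* with $r\ge2$ terminals is a convex lower semicontinuous function $K:\Re^r\to\Re\cup\{+\infty\}$. We require its domain to be nonempty, compact, and contained in $\mathbf 1^\perp$, and we require $K$ to be bounded there. The value $K(w)$ is the cost of withdrawing $w_v$ units from the node attached to terminal $v$, for each $v$. We say that $K$ has the *gross substitutes property* if its conjugate $K^*$ is submodular.

A stage may now contain finitely many elements. Its cost $F$ is defined as in (1), with $\operatorname{div}_v$ equal to the total withdrawal at $v$.

An arc is the element $K(x,-x)=c(x)$, and it has the property. A flow-conserving hyperarc is an element $K(xa)=c(x)$, where $a\in\mathbf 1^\perp$ lists the tail-gains and the negated head-gains. Here $K^*(z)=c^*(a\cdot z)$. Suppose the flow interval is nondegenerate and $a$ has at least three nonzero entries. Then $c^*$ is not affine and two entries of $a$ have the same sign, so the property fails.

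### 7.2 Gross substitutes or chaos

We use two facts about the topological entropy of continuous self-maps of a compact interval.

- Entropy is lower semicontinuous in the uniform metric [11].
- A map that equals $\kappa\min\{s,1-s\}$ on $[0,1]$, with $\kappa>1$, has entropy at least $\log\min\{\kappa,2\}$ [2].

**Theorem 7.1** (Dichotomy)**.**

*(a) If every element of a feasible stage has the gross substitutes property, then H1–H3 hold. Hence Theorems 4.4 and 5.1 apply.*

*(b) Let $K$ be an element without this property, and let $0<\lambda<1$. There are a stage made of ordinary arcs and copies of $K$, an integer $\tau\ge1$, and a continuous interval map $\varphi$ of positive entropy with the following property. For each point $s$ of the interval, there are initial stocks from which $(P)$ has a unique optimal trajectory, and this trajectory satisfies $m_1(j\tau)=\varphi^j(s)$ for all $j\ge0$. In particular, some unique optimal trajectory does not converge to any periodic sequence.*

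*Proof.* For (a), repeat the proof of Lemma 2.1. In (2), each element contributes its conjugate, evaluated at the prices of its terminals. These terms are submodular.

We prove (b) in three steps.

*Step 1: $K$ amplifies flow.* We have $r\ge3$, because for $r=2$ the conjugate is a convex function of $z_1-z_2$. After relabeling the terminals, there are $q_3,\dots,q_r$ such that $f(\alpha,\beta)\triangleq K^*(\alpha,\beta,q_3,\dots,q_r)$ is not submodular. So there are $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$ with

$$
f(\alpha_2,\beta_2)-f(\alpha_2,\beta_1)>f(\alpha_1,\beta_2)-f(\alpha_1,\beta_1).
$$

The convex function $f$ is differentiable almost everywhere. After a small change of $\alpha_1$ and $\alpha_2$, it is differentiable at both points $(\alpha_j,\beta)$ for almost every $\beta$. Writing each side above as an integral, we find such a $\beta$ for which the gradients $(\xi_j,\eta_j)\triangleq\nabla f(\alpha_j,\beta)$ satisfy $\eta_2>\eta_1$.

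Feed terminals $2,\dots,r$ through ordinary arcs with ample bounds and unit costs $-\beta,-q_3,\dots,-q_r$. Call this assembly an *amplifier*. Let $\hat K(\xi,\eta)$ be its least cost when $w_1=\xi$ and $w_2=\eta$, and let $\psi(\xi)\triangleq\min_\eta\hat K(\xi,\eta)$.

By differentiability, $(\xi_j,\eta_j)$ is the unique maximizer of $\alpha_j\xi-\hat K(\xi,\eta)$. Hence $\alpha_j\in\partial\psi(\xi_j)$, and $\eta_j$ is the only optimal value of $\eta$ at $\xi_j$. Since $\eta_1\ne\eta_2$, it follows that $\xi_1<\xi_2$. The slopes of $\psi$ on $[\xi_1,\xi_2]$ lie in $[\alpha_1,\alpha_2]$. Put

$$
\ell\triangleq\xi_2-\xi_1,\qquad\kappa\triangleq1+(\eta_2-\eta_1)/\ell>1.
$$

Terminals $3,\dots,r$ together deliver $\xi+\eta$. Raising the intake from $\xi_1$ to $\xi_2$ thus raises the optimal delivery by $\kappa\ell$.

*Step 2: a stage that approximates a tent map.* Take two inputs and two outputs, and attach $n$ amplifiers to each input as follows.

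- Terminal 1 of the $j$th amplifier is fed from its input by an arc with interval $[\xi_1,\xi_2]$ and unit cost $j\Gamma$, where $\Gamma>\alpha_2-\alpha_1$.
- Terminal 2 is fed from output 2. Terminals $3,\dots,r$ are fed from output 1.
- Each input has an overflow arc to output 2 with cost $\Gamma'|x|$, where $\Gamma'>|\alpha_1|+|\alpha_2|+n\Gamma$.
- Each input has supply $n\xi_1$, and output 1 has supply $-2n(\xi_1+\eta_1)-\kappa n\ell$. The supply of output 2 makes the total zero.

Let $S\triangleq2n\ell$, and write stocks with total $S$ as $(Ss,S(1-s))$. The next state $s'$ satisfies

$$
Ss'=\sum_{\text{amplifiers}}(\xi+\eta-\xi_1-\eta_1)-\kappa S/2. \tag{17}
$$

The domain of $K$ is bounded, so $|s'|\le\rho$ for a constant $\rho\ge\kappa$ that does not depend on $n$. Put $Y\triangleq[-\rho,\rho]$. Give the overflow arcs bounds that never bind for $s\in Y$. Then every state in $Y$ is feasible, and all its successors lie in $Y$.

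Let $E(s,s')$ be the stage cost, and consider minimizing it over $s'$. The problem separates over the two inputs. The slopes of the $j$th amplifier lie in $[\alpha_1+j\Gamma,\alpha_2+j\Gamma]$. These intervals are disjoint, increase with $j$, and lie in $(-\Gamma',\Gamma')$. An optimal flow therefore uses overflow only when it must, and fills the amplifiers in order. At each input, at most one amplifier has an intake strictly between $\xi_1$ and $\xi_2$.

Let $[s]$ denote the point of $[0,\frac12]$ nearest to $s$. By (17), every minimizer $s'$ of $E(s,\cdot)$ satisfies

$$
|s'-\Phi(s)|\le c/n,\qquad
\Phi(s)\triangleq\kappa\big([s]+[1-s]-\tfrac12\big)=\kappa\max\{0,\min\{s,1-s\}\}, \tag{18}
$$

where $c$ does not depend on $n$. The map $\Phi:Y\to Y$ has positive entropy. Fix $n$ so large that every continuous self-map of $Y$ within $2c/n$ of $\Phi$ has positive entropy.

*Step 3: the optimal policy.* Pass the first output stock through one more arc, with cost $\varepsilon(s')^2$. For a discount factor $\mu$, the value function satisfies

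$$
V(s)=\min_{s'}\{E(s,s')+\varepsilon(s')^2+\mu V(s')\}.
$$

Both $V$ and $E_0(s)\triangleq\min_{s'}E(s,s')$ are finite, convex, and lower semicontinuous on the interval $Y$. They are therefore continuous. The minimizer $\varphi(s)$ is unique by strict convexity. Its graph is closed, so $\varphi$ is continuous.

The functions $V$ are uniformly bounded for $\varepsilon\le1$ and $\mu\le\frac12$. Hence $E(s,\varphi(s))\le E_0(s)+O(\varepsilon+\mu)$, uniformly in $s$. As $\varepsilon,\mu\to0$, every limit point $(s,s')$ of points on the graphs of $\varphi$ thus satisfies $E(s,s')=E_0(s)$. By (18) and compactness, there are $\varepsilon>0$ and $\mu_0>0$ such that $\varphi$ is within $2c/n$ of $\Phi$ whenever $\mu\le\mu_0$. It then has positive entropy.

Choose $\tau$ with $\lambda^\tau\le\mu_0$, and form a stage with $\tau$ pairs of stocks. The construction above takes input pair 1 to output pair $\tau$. For $j\ge2$, free arcs with ample bounds take input pair $j$ to output pair $j-1$. Start every pair at $(Ss,S(1-s))$. Then $(P)$ splits into $\tau$ independent copies of the preceding problem, with $\mu=\lambda^\tau$. Its unique optimal trajectory has $m_1(j\tau)=S\varphi^j(s)$. Rescaling $Y$ by $S$ gives the stated form.

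Finally, suppose every orbit of $\varphi$ converged to a periodic orbit. Then every ergodic invariant measure would be supported on a periodic orbit. By the variational principle the entropy would be zero, which is a contradiction. □

### 7.3 Application to an infinite-horizon stochastic shortest path problem

In the stochastic shortest path model of [15], each hyperarc has one tail, and its head-gains are probabilities. We give a stationary, capacitated instance with linear costs whose optimal policy is exactly the tent map. The idea of obtaining a tent map from two binding constraints is due to Nishimura and Yano [14].

Fix $0<\lambda<1$, and choose $\tau$ with $\mu\triangleq\lambda^\tau<\frac14$. Every arc and hyperarc takes one period. A source has a unit supply in each period. A reservoir has a unit demand in each period, a free loop, and an ample initial stock. Two nodes $P_1$ and $P_2$ each have a single outgoing arc, of capacity $\frac12$, which leads to the reservoir. Two hyperarcs leave the source.

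- The first is free. It sends $\frac14$ of its flow to $P_1$, $\frac14$ to $P_2$, and $\frac12$ to the start of a path of $\tau$ arcs that ends at $P_1$.
- The second has unit cost. It sends $\frac12$ of its flow to the reservoir, and $\frac12$ to the start of a path of $\tau$ arcs that ends at $P_2$.

All flows are nonnegative, all other costs are zero, and all other capacities are ample.

Let $x_t\in[0,1]$ be the flow on the first hyperarc. Load the two paths initially as if $x_{-\tau},\dots,x_{-1}$ had been chosen earlier. The capacities at $P_1$ and $P_2$ require

$$
\tfrac14x_t+\tfrac12x_{t-\tau}\le\tfrac12,\qquad\tfrac14x_t+\tfrac12(1-x_{t-\tau})\le\tfrac12.
$$

The problem is thus to maximize $\sum_t\lambda^tx_t$ subject to $0\le x_t\le\Phi(x_{t-\tau})$, where now $\Phi(x)\triangleq2\min\{x,1-x\}$.

The function $\Omega(x)\triangleq\sum_{j\ge0}\mu^j\Phi^j(x)$ has Lipschitz constant at most $1/(1-2\mu)$. It satisfies $\Omega(x)=x+\mu\Omega(\Phi(x))$. Since $2\mu/(1-2\mu)<1$, it is strictly increasing. Every feasible sequence therefore satisfies

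$$
x_{t-\tau}+\mu\Omega(x_t)\le\Omega(x_{t-\tau}),
$$

with equality only if $x_t=\Phi(x_{t-\tau})$. Multiplying by $\lambda^t$ and summing shows that the unique optimal flow obeys $x_t=\Phi(x_{t-\tau})$ for all $t\ge0$. The conclusion of Corollary 6.1 thus fails at every discount factor once transitions may be random.
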